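# How Many Fixed Sensors Determine a Differential Equation? Identifiability and Convergence Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many fixed point sensors are needed to learn an unknown elliptic equation $P(y,u,\nabla u,\nabla^2u)=f$ in dimension $d\ge2$ from experiments with known sources and boundary data. At best, such sensors identify the equation up to a change of variable $u\mapsto\psi(y,u)$. For real analytic $P$ we prove that the least number of sensors achieving this takes only two values. It is $d(d+3)/2$ if the equation becomes linear after pointwise changes of $u$ and $f$, and it is **one** for every other equation. In both cases almost every placement works. As an application, a constrained form of 1-step kernel equation learning recovers a nonlinear equation and its states from a single sensor that never moves.

## 1. Introduction

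Equation learning seeks a differential equation from observations of its solutions. Hosseini, Hsu, Jalalian, Osorio Ramirez and Owhadi [1] introduced kernel equation learning (KEqL), whose 1-step version estimates the equation and the states jointly. It performs well in their Darcy experiment with only two randomly placed interior observations per state. Their convergence theory, however, requires the observation points of every state to fill the domain.

In an apparatus it is often easy to change the forcing and hard to move the sensors. Most of the domain is then never observed, however many experiments are run. We ask what the data of [1] determine in this situation.

### 1.1. Problem context and statement

Let $\mathcal Y\subset\mathbb R^d$, $d\ge2$, be bounded, open and connected, with smooth boundary. Following [1], we consider

$$\mathscr P(u):=P\circ\Phi(u,\cdot)=f\ \text{ in }\mathcal Y,\qquad u=g\ \text{ on }\partial\mathcal Y,\tag{1.1}$$

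with the full second order dictionary

$$\Phi(u,y)=\big(y,u(y),\nabla u(y),\nabla^2u(y)\big)\in\mathcal S=\mathbb R^{d+Q},\qquad Q=\tfrac12(d+1)(d+2).$$

Points of $\mathcal S$ are written $(y,t,p,r)$. The whole function $P$ is unknown. The data are triples $(f^m,g^m,u^m(Z))$, where the set of sensors $Z=\{z_1,\dots,z_N\}\subset\mathcal Y$ is the same for all $m$.

One ambiguity is unavoidable. Suppose $\partial_t\psi>0$ and $\psi(y,t)=t$ for $y\in Z\cup\partial\mathcal Y$. Then $\psi(y,u(y))$ solves another equation of the form (1.1) and produces the same data. We call this a *gauge transformation*.

> **Question.** What is the least number of fixed sensors that determines $P$ up to gauge?

### 1.2. Summary of contributions

We answer this for every real analytic elliptic equation near a well-posed state. The competing equations need only be smooth.

1. If $\mathscr P(u)=F(y,L_0\varphi(y,u))$ with $L_0$ linear, then $Q-1=d(d+3)/2$ sensors suffice in almost every position, and fewer never do (Theorem 4.6(b)).
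2. For every other equation one sensor suffices, at any position outside an explicit null set (Theorem 4.6(a)). Exceptional positions do occur.
3. Under convex constraints that impose a comparison principle and fix the gauge, 1-step KEqL with these sensors converges to the true equation and reconstructs the states (Theorem 4.7).

The mechanism behind the second statement is as follows. The derivative of a reading with respect to the source is a Green's function with a pole at the sensor. For a nonlinear equation, the singular expansion at this pole depends on the state near the sensor. Its coefficients therefore act as additional sensors, and we prove that they always supply enough information.

### 1.3. Review of the relevant literature

**Theory of equation learning.** The error bounds in [1, §5] are stated in terms of the fill distance of each state's observation points. Identifiability from a single response is characterized for finite dictionaries in [2]. Finite-dimensional analytic inverse problems with random measurements are treated in [3]. Here the unknown is a function on all of $\mathcal S$ and the sensors do not move.

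**Inverse problems.** Differentiating the data more than once is the higher order linearization method [4, 5, 6]. It is known that nonlinearity can make one measurement point sufficient. Tzou [7] showed this for nonlinear waves, and Salo and Tzou [8] recovered $q$ in $\Delta u+qu^m=0$ from the flux at one boundary point. Kian [9] recovered a class of position-independent conductivities $a(u,\nabla u)$ from at most $d$ boundary points. These works fix the form of the equation, and [8, 9] need only boundary excitations. We use interior sources and assume no form. Results for other quasilinear or fully nonlinear equations, such as [10, 11], observe solutions on an open set or on the boundary. To our knowledge, the equations that one sensor can identify have not been classified before.

The number $d(d+3)/2$ appears in Bal and Uhlmann [12], who reconstruct a linear operator up to a scalar factor from that many suitably independent, fully observed solutions. Our sufficiency proof in the linearizable case applies their linear algebra to adjoint Green's functions.

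**System identification.** Uniqueness up to a change of state coordinates, and the derivation of new observables from a given output, are classical for control systems [13, 14]. Detecting linearizability through solutions of an adjoint equation is related to [15].

### 1.4. Outline of the article

Section 2 gives the definitions and the estimator, and Section 3 gives examples. Section 4 states and proves the theorems, and Section 5 discusses them. The auxiliary results are proved in Appendix A.

## 2. Equation learning with fixed sensors

### 2.1. Models and identifiability

Write $L_u=D\mathscr P(u)$ for the linearization, $L_u^*$ for its formal transpose, and $a=(a^{ij})=\partial_rP$ for its matrix of leading coefficients.

A *model* is a pair $(P,u_0)$ such that $u_0\in C^\infty(\overline{\mathcal Y})$, the function $P$ is smooth with $a\succ0$ near $\Phi(u_0,\overline{\mathcal Y})$, and the Dirichlet problem for $L_{u_0}$ has trivial kernel. By Schauder theory [16] and the inverse function theorem, $u\mapsto(\mathscr P(u),u|_{\partial\mathcal Y})$ is a diffeomorphism near $u_0$ in $C^{2,1/2}(\overline{\mathcal Y})$, and smooth data give smooth solutions.

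We write $\mathcal O$ for the smooth functions in a sufficiently small open $C^{2,1/2}$ ball about $u_0$. Polynomials are dense in $\mathcal O$.

Let $(\widetilde P,\widetilde u_0)$ be a second model, whose reference state has the same source and boundary values. Matching the two families of solutions gives a smooth local map $\Theta$ with $\Theta(u_0)=\widetilde u_0$ and

$$\widetilde{\mathscr P}(\Theta(u))=\mathscr P(u),\qquad \Theta(u)=u\ \text{ on }\partial\mathcal Y .$$

**Definition 2.1.** The two models are *indistinguishable at $Z$* if $\Theta(u)=u$ on $Z$ for all $u\in\mathcal O$. They are *gauge equivalent* if $\Theta(u)=\psi(\cdot,u)$ on $\mathcal O$ for a smooth $\psi$ with $\partial_t\psi>0$. The set $Z$ *identifies* $(P,u_0)$ if every model indistinguishable from it at $Z$ is gauge equivalent to it.

**Definition 2.2.** A model is *linearizable* if

$$\mathscr P(u)=F\big(\cdot,L_0\varphi(\cdot,u)\big),\qquad u\in\mathcal O,\tag{2.1}$$

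where $L_0$ is a linear second order operator with smooth coefficients, and $F,\varphi$ are smooth with positive derivatives in their second arguments.

The following assumption holds throughout and concerns only the true model.

**Assumption 1.** $P$ is real analytic near $\Phi(u_0,\overline{\mathcal Y})$.

### 2.2. The interaction form

Let $B_u=D^2\mathscr P(u)$. Define a bilinear differential operator $\beta=\beta_u$ by

$$\int\beta(v,w)\,\phi=\int w\,B_u(v,\phi),\qquad\phi\in C_c^\infty(\mathcal Y).$$

Thus $\beta(v,w)$ is the derivative of $L_u^*w$ with respect to $u$ in the direction $v$.

Call a derivative $\partial^\alpha$ *free* if $\alpha_1\le1$. There are $Q-1$ free derivatives of order at most two. Since $a^{11}>0$, every differential operator is uniquely $X'L_u+X^\flat$, where the remainder $X^\flat$ contains only free derivatives. The same holds with $L_u^*$. Dividing $\beta$ by $L_u^*$ in $w$, and then by $L_u$ in $v$, leaves the *interaction form*

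$$\beta^\flat(v,w)=\sum_{\alpha_1,\gamma_1\le1}b_{\alpha\gamma}\,\partial^\alpha v\,\partial^\gamma w .\tag{2.2}$$

It equals $\beta(v,w)$ on any open set where $L_uv=L_u^*w=0$.

Each $b_{\alpha\gamma}$ is an analytic function of a finite jet of $u$, that is, of $y$ and finitely many derivatives of $u$ at $y$. The jets of elements of $\mathcal O$ form a connected open set with convex fibers over $\mathcal Y$.

Suppose these functions do not all vanish identically. Let $l$ be the largest $|\gamma|$ that occurs, and let $k$ be the largest $|\alpha|$ that occurs with $|\gamma|=l$. Set

$$b(\zeta,\eta)=\sum_{|\alpha|=k,\ |\gamma|=l}b_{\alpha\gamma}\zeta^\alpha\eta^\gamma,\qquad \mathcal E=\{z\in\mathcal Y: b=0\text{ at every jet over }z\}.\tag{2.3}$$

By analyticity, $\mathcal E$ does not depend on the radius of $\mathcal O$. If $z\notin\mathcal E$, the polynomials $u$ with $b\ne0$ at $z$ are dense in $\mathcal O$. Evaluating $b$ along one such polynomial shows that $\mathcal E$ lies in the zero set of a nonzero analytic function on $\mathcal Y$. In particular, it has measure zero.

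### 2.3. 1-step KEqL with fixed sensors

Let $\mathcal U$ and $\mathcal P$ be reproducing kernel Hilbert spaces on $\overline{\mathcal Y}$ and $\mathcal S$, and let $\overline P$ be a known part of the equation. Fix a continuous $\varkappa:\mathcal S\to(0,\infty)$. Let $\mathcal A$ be the convex set of $P'\in\overline P+\mathcal P$ such that, for $y\in\overline{\mathcal Y}$,

$$\partial_rP'\succeq\varkappa I,\qquad \partial_tP'\le0,\qquad P'(y,t,0,0)\text{ does not depend on }y.\tag{2.4}$$

The first two conditions give a comparison principle. The third will fix the gauge. It holds, for instance, for autonomous equations and whenever constants solve the homogeneous equation.

Given finite collocation sets $Y_M\subset\mathcal Y$ and $Y_M^\partial\subset\partial\mathcal Y$, we restrict the 1-step problem of [1, §2.2] to $\mathcal A$:

$$\begin{aligned}(\widehat P_M,\widehat u_M^1,\dots,\widehat u_M^M)\in\ &\operatorname*{arg\,min}_{P'\in\mathcal A,\ v^m\in\mathcal U}\ \|P'-\overline P\|_{\mathcal P}^2+\frac\lambda M\sum_{m=1}^M\|v^m\|_{\mathcal U}^2\\ &\text{s.t. } v^m=u^m\text{ on }Z\cup Y_M^\partial,\quad P'\circ\Phi(v^m,\cdot)=f^m\text{ on }Y_M .\end{aligned}\tag{2.5}$$

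Here $\lambda>0$ is fixed.

## 3. Examples

The table applies Theorem 4.6 and Remark 4.1 at $u_0=0$. The coefficient $\sigma(y)$ is positive and analytic.

| $\mathscr P(u)$ | $\beta^\flat(v,w)$ | Sensors needed |
|---|---|---|
| $\operatorname{div}(\sigma\nabla u)$ | $0$ | $d(d+3)/2$ |
| $\operatorname{div}(\sigma\nabla u)-u^3$ | $-6uvw$ | one, anywhere |
| $\Delta u-u\,\partial_1u$ | $v\,\partial_1w$ | one, anywhere |
| $\Delta e^u$ | $0$ | $d(d+3)/2$ |
| $e^{-u}\Delta e^u$ | $-2\nabla v\cdot\nabla w+4w\nabla u\cdot\nabla v$ | one, anywhere |

So a planar Darcy equation needs five fixed sensors, and adding a cubic reaction term reduces this to one. In neither case is the form of the equation known to the learner.

The set $\mathcal E$ cannot be omitted. On the unit disc, let

$$\mathscr P(u)=\Delta u+\partial_\vartheta(u^2),\qquad\partial_\vartheta=y_1\partial_2-y_2\partial_1 .$$

Then $\beta^\flat=-2v\,\partial_\vartheta w$ and $\mathcal E=\{0\}$. The equation is not linearizable, and every off-center sensor identifies it. The Green's function of $\Delta$ with pole at $0$ is radial, so it integrates $\partial_\vartheta(u^2)$ to zero. A central sensor therefore cannot distinguish this equation from $\Delta u=f$.

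## 4. Theoretical analysis

### 4.1. Preliminaries

Let $u\in\mathcal O$ be a polynomial, so that $L=L_u$ has analytic coefficients. Let $L^{-1}$ be its inverse with zero Dirichlet data, and write $L^{-1}h(y)=\int G(y,x)h(x)\,dx$. For $z\in\mathcal Y$, the function $w=G(z,\cdot)$ is integrable, satisfies $L^*w=\delta_z$, and vanishes on $\partial\mathcal Y$.

We use two classical facts. Solutions of homogeneous linear elliptic equations with analytic coefficients are analytic. Also, $G$ differs by a smooth kernel from Hadamard's local fundamental solution, which gives the following expansion.

**Proposition 4.1** (Hadamard [17]; see [18, Ch. 5]). *Let $\Gamma(y,x)$ be the squared geodesic distance of the metric $a^{-1}$. Near $(z,z)$,*

$$G=U\,\Gamma^{1-d/2}+V\log\Gamma+W$$

*with $U,V,W$ smooth. If $d\ge3$, then $U(z,z)\ne0$. If $d$ is odd, then $V=0$. If $d=2$, then $U=0$ and $V(z,z)\neq0$.*

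In normal coordinates at $z$ we have $z=0$ and $\Gamma(0,y)=|y|^2$. The complex characteristic cone of $L$ at $z$ becomes $\mathcal C=\{\zeta\in\mathbb C^d:\zeta\cdot\zeta=0\}$.

Call a smooth function *divisible* if each homogeneous term of its Taylor series at $0$ is a multiple of $|y|^2$. This property is preserved by dilations, by multiplication by smooth functions, and by $C^\infty$ limits.

The next four results are proved in Appendix A.

**Lemma 4.2.** *In normal coordinates at $z$, let $X=\sum_{|\gamma|\le l}c_\gamma\partial^\gamma$ have smooth coefficients. Suppose that $Xw$ agrees on a punctured neighborhood of $0$ with a smooth function. Then $\sum_{|\gamma|=l}c_\gamma(y)y^\gamma$ is divisible. In particular, the order $l$ symbol of $X$ at $z$ vanishes on $\mathcal C$.*

**Lemma 4.3.** *Let $b=\sum_{|\alpha|=k,|\gamma|=l}b_{\alpha\gamma}\zeta^\alpha\eta^\gamma$ have real constant coefficients and not vanish identically on $\mathcal C\times\mathcal C$. For $c,\theta\in\mathbb R^d$ with $|\theta|=1$, put*

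$$v_{c,\theta}(y)=\frac{c\cdot(y-\theta)}{|y-\theta|^d}+\frac{c\cdot\theta}{|y-\theta|^{d-2}} .$$

*There is a unit vector $\theta$ such that $\sum b_{\alpha\gamma}y^\gamma\partial^\alpha v_{c,\theta}$ is not divisible for any $c\ne0$.*

**Proposition 4.4.** *If $\beta^\flat$ vanishes identically, then $(P,u_0)$ is linearizable.*

**Lemma 4.5.** *Let two models be indistinguishable at a nonempty set $Z$. Suppose that, for a dense set of polynomials $u\in\mathcal O$, the operators $L_u^*$ and $\widetilde L_{\Theta(u)}^*$ are proportional at each point of a dense subset of $\mathcal Y$. Then the models are gauge equivalent.*

### 4.2. The number of sensors

**Theorem 4.6.** *Let $(P,u_0)$ be a model satisfying Assumption 1.*

*(a) If it is not linearizable, then $\beta^\flat\not\equiv0$, and $\{z\}$ identifies it for every $z$ outside the null set $\mathcal E$.*

*(b) If it is linearizable, then almost every set of $d(d+3)/2$ sensors identifies it, and no smaller set does.*

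By Lemma 4.5, it is enough to find many common solutions of $L^*w=0$ and $\widetilde L^*w=0$. Each sensor gives one. Part (b) counts how many are needed when there are no others. In part (a), the second derivative of the reading determines the principal symbol up to a factor and also produces further common solutions.

*Proof of (a).* Proposition 4.4 gives $\beta^\flat\not\equiv0$. Let $z\notin\mathcal E$, and let a second model be indistinguishable at $\{z\}$. Fix a polynomial $u\in\mathcal O$ with $b\ne0$ at $z$. Tildes denote objects of the second model at $\Theta(u)$. Such $u$ are dense, so it suffices to prove that $L^*$ and $\widetilde L^*$ are proportional.

We first note that

$$b|_z\ \text{ does not vanish identically on the product of the characteristic cones at }z.\tag{4.1}$$

Indeed, for real $(\zeta_2,\dots,\zeta_d)\ne0$, the equation $a\zeta\cdot\zeta=0$ has two distinct roots $\zeta_1$. But $b$ has degree at most one in each of $\zeta_1$ and $\eta_1$.

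Now differentiate the common sensor reading with respect to the source, keeping the boundary values fixed. The first derivative gives $w=G(z,\cdot)=\widetilde G(z,\cdot)$. The second gives, for $h,h'\in C_c^\infty(\mathcal Y)$,

$$\langle Hh,h'\rangle:=\int w\,B(L^{-1}h,L^{-1}h')=\int w\,\widetilde B(\widetilde L^{-1}h,\widetilde L^{-1}h').$$

This defines a symmetric operator $H:C_c^\infty(\mathcal Y)\to\mathcal D'(\mathcal Y)$. Testing with $h'=L\phi$ and with $h'=\widetilde L\phi$ yields

$$L^*Hh=\beta(L^{-1}h,w),\qquad \widetilde L^*Hh=\widetilde\beta(\widetilde L^{-1}h,w).\tag{4.2}$$

*Step 1: the matrices $a$ and $\widetilde a$ are proportional everywhere.* Otherwise there is a ball $\Omega\Subset\mathcal Y\setminus\{z\}$ on which they are nowhere proportional. On $\Omega$, the operators $A=\beta(\cdot,w)$ and $\widetilde A=\widetilde\beta(\cdot,w)$ are symmetric differential operators of order at most four. Let $R,\widetilde R$ be properly supported parametrices of $L,\widetilde L$ on $\Omega$ [19, §18.1]. Write $\equiv$ for equality modulo smooth kernels.

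By (4.2), $L^*(H-R^*AR)\equiv0$. The kernel $\mathsf k(y,x)$ of $H-R^*AR$ is symmetric, so $(L_y^*+L_x^*)\mathsf k$ is smooth. By ellipticity, $\mathsf k$ is smooth. The same argument applies to the second model, and so

$$R^*AR\equiv\widetilde R^*\widetilde A\widetilde R .$$

Both sides are classical pseudodifferential operators of order at most zero. At each point, every homogeneous term of the left symbol is a polynomial in $\xi$ divided by a power of $a\xi\cdot\xi$. On the right, the denominators are powers of $\widetilde a\xi\cdot\xi$. These positive definite forms are irreducible over $\mathbb R$ and not proportional, hence coprime. Every term is therefore a polynomial in $\xi$.

It follows that the terms of negative degree vanish, and $R^*AR\equiv c(y)$ for a smooth function $c$. Hence $A\equiv L^*cL$. As both are differential operators, $A=L^*cL$.

The remainder of $A$ on division by $L$ is thus zero. By (2.2), this means $\sum_\gamma b_{\alpha\gamma}\partial^\gamma w=0$ on $\Omega$ for every $\alpha$. By analyticity the same holds on $\mathcal Y\setminus\{z\}$. Lemma 4.2 then shows that each polynomial $\sum_{|\gamma|=l}b_{\alpha\gamma}(z)\eta^\gamma$ vanishes on the characteristic cone. This contradicts (4.1).

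*Step 2: further common solutions.* Pass to normal coordinates at $z$, treating $v$, $w$ and $G$ as scalar functions. We keep the notation $b_{\alpha\gamma}$ for the coefficients of the transformed $\beta^\flat$. They still satisfy $|\gamma|\le l$, with $|\alpha|\le k$ when $|\gamma|=l$. The polynomial $b|_z$ changes by a linear substitution, and by (4.1) it does not vanish identically on $\mathcal C\times\mathcal C$. Define

$$T_v(y)=\sum_{|\alpha|\le k,\ |\gamma|=l}b_{\alpha\gamma}(y)\,y^\gamma\,\partial^\alpha v(y).$$

Divisibility of $T_v$ is a countable family of linear conditions $\mu_j(v)=0$, $j\ge1$. Each $\mu_j$ is a finite combination of derivatives at $z$. Put $\mu_0=\delta_z$ and

$$w_j(x)=\mu_j\big(G(\cdot,x)\big),\qquad x\in\mathcal Y\setminus\{z\},\quad j\ge0 .$$

These functions solve $L^*w_j=0$ and are analytic. We claim that also

$$\widetilde L^*w_j=0\quad\text{on }\mathcal Y\setminus\{z\}.\tag{4.3}$$

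Take $\phi\in C_c^\infty(\mathcal Y\setminus\{z\})$, and set $h=\widetilde L\phi$ and $v=L^{-1}h$. Then $Lv=0$ near $z$, and $v(z)=\int wh=\phi(z)=0$.

By the second identity in (4.2), $\widetilde L^*Hh=\widetilde\beta(\phi,w)$ vanishes near $z$. So $Hh$ is smooth near $z$, and by the first identity so is $\beta(v,w)$. On a punctured neighborhood of $z$ this function equals $\beta^\flat(v,w)$. Lemma 4.2, with $X=\beta^\flat(v,\cdot)$, shows that $T_v$ is divisible. Thus

$$0=\mu_j(v)=\int w_j\,\widetilde L\phi\qquad\text{for all }j\geq 0,$$

which proves (4.3).

*Step 3: the vectors $(w_j(x),\nabla w_j(x))$ span $\mathbb R^{d+1}$ at some $x$.* Take $\theta$ from Lemma 4.3, applied to $b|_z$. Suppose they fail to span at $x=\varepsilon\theta$ for all small $\varepsilon>0$. Then there is $(c_0^\varepsilon,c^\varepsilon)\ne0$ such that every $\mu_j$ annihilates

$$v^\varepsilon=c_0^\varepsilon\,G(\cdot,\varepsilon\theta)+c^\varepsilon\cdot\nabla_xG(\cdot,\varepsilon\theta).$$

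Since $G(0,\varepsilon\theta)\ne0$, the condition $v^\varepsilon(0)=0$ forces $c^\varepsilon\ne0$ and determines $c_0^\varepsilon$. Normalizing $|c^\varepsilon|=1$, we get

$$v^\varepsilon(y)=c^\varepsilon\cdot\nabla_xG(y,\varepsilon\theta)-\frac{G(y,\varepsilon\theta)}{G(0,\varepsilon\theta)}\;c^\varepsilon\cdot\nabla_xG(0,\varepsilon\theta).$$

We have $\varepsilon^{-2}\Gamma(\varepsilon y,\varepsilon x)\to|y-x|^2$ with all derivatives. Proposition 4.1 therefore gives, in $C^\infty(\{|y|\le1/2\})$,

$$\varepsilon^{d-1}(\nabla_xG)(\varepsilon y,\varepsilon\theta)\to C_1\frac{y-\theta}{|y-\theta|^d},\qquad\frac{G(\varepsilon y,\varepsilon\theta)}{G(0,\varepsilon\theta)}\to|y-\theta|^{2-d},$$

with $C_1\ne0$. When $d=2$, the second limit holds because the term $2V\log\varepsilon$ dominates both numerator and denominator.

Along a subsequence $c^\varepsilon\to c\neq0$, and then $\varepsilon^{d-1}v^\varepsilon(\varepsilon y)\to C_1v_{c,\theta}(y)$. Consequently

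$$\varepsilon^{d-1+k-l}\,T_{v^\varepsilon}(\varepsilon y)\ \longrightarrow\ C_1\sum_{|\alpha|=k,\ |\gamma|=l}b_{\alpha\gamma}(0)\,y^\gamma\,\partial^\alpha v_{c,\theta}(y)$$

in $C^\infty$. The left side is divisible, so the limit is too. This contradicts Lemma 4.3.

*Step 4: conclusion.* By analyticity, the vectors of Step 3 span $\mathbb R^{d+1}$ on a dense subset of $\mathcal Y$. Let $\tau=a^{11}/\widetilde a^{11}$. By Step 1, the operator $L^*-\tau\widetilde L^*$ has order at most one. By Step 2, it annihilates every $w_j$. Hence it is zero, and Lemma 4.5 completes the proof. ∎

*Proof of (b).* By (2.1), $L_u=F'\,L_0\circ\varphi'$. Here $F'$ and $\varphi'$ are the derivatives in the second argument, evaluated along $u$. So $L_0$ is elliptic and invertible. If $G_0$ is its Green's kernel, then

$$G_u(y,x)=\varphi'(y)^{-1}\,G_0(y,x)\,F'(x)^{-1}.\tag{4.4}$$

*Sufficiency.* Fix a polynomial $u_*\in\mathcal O$ and a point $x_*\in\mathcal Y$. Consider the $Q-1$ analytic functions $\partial_x^\gamma G_{u_*}(\cdot,x_*)$ on $\mathcal Y\setminus\{x_*\}$, with $\gamma$ free and $|\gamma|\le2$.

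They are linearly independent. Indeed, a combination $v$ that vanishes off $x_*$ is a distribution supported at $x_*$. Then $L_{u_*}v$ is either zero or contains a non-free derivative of $\delta_{x_*}$. But $L_{u_*}v$ is the corresponding combination of the free derivatives $(-\partial)^\gamma\delta_{x_*}$, so the combination is trivial.

Hence $\det[\partial_x^\gamma G_{u_*}(z_i,x_*)]$ is a nonzero analytic function on the connected set $(\mathcal Y\setminus\{x_*\})^{Q-1}$. Choose $Z$ outside its zero set. By (4.4), the 2-jets at $x_*$ of the functions $G_u(z_i,\cdot)$ are independent for every $u\in\mathcal O$. For polynomial $u$, analyticity makes them independent on a dense set of points.

At each such point these jets span a hyperplane of $\mathbb R^Q$. For an indistinguishable model we have $G_u(z_i,\cdot)=\widetilde G(z_i,\cdot)$, so both $L^*$ and $\widetilde L^*$ vanish on that hyperplane. They are therefore proportional, and Lemma 4.5 applies.

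*Necessity.* Let $N\le Q-2$. The $N\times(Q-1)$ matrix $[\partial_x^\gamma G_0(z_i,x)]$, with $\gamma$ free and $|\gamma|\le2$, has a nontrivial kernel. Its rank is constant on some ball disjoint from $Z$. Cutting off a smooth section of the kernel gives a nonzero operator $X=\sum c_\gamma\partial^\gamma$, with coefficients compactly supported in that ball, such that $XG_0(z_i,\cdot)=0$ for all $i$. For small $\varepsilon>0$,

$$\widetilde{\mathscr P}(u)=F\Big(\cdot,\ L_0\varphi(\cdot,u)+\varepsilon X^*\big[\varphi(\cdot,u)-\varphi(\cdot,u_0)\big]\Big)$$

defines a model with reference state $u_0$.

The function $q=\varphi(\cdot,\Theta(u))-\varphi(\cdot,u)$ vanishes on $\partial\mathcal Y$ and satisfies $L_0q=X^*q_1$ for a smooth $q_1$. Hence

$$q(z_i)=\int q_1\,XG_0(z_i,\cdot)=0,$$

and the models are indistinguishable at $Z$.

If they were gauge equivalent, linearizing at $u_0$ would give $L_0=(L_0+\varepsilon X^*)\circ\tau$ for a function $\tau$. Since $X^*$ has no $\partial_1^2$ term, $\tau=1$. Then $X=0$, a contradiction. ∎

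**Remark 4.1.** The proof of (a) uses only $\beta^\flat\not\equiv0$. Together with (b) and Proposition 4.4, it shows that a model is linearizable if and only if $\beta^\flat\equiv0$. The number of sensors is thus decided by a finite symbolic computation.

### 4.3. Convergence of 1-step KEqL

**Assumption 2.**

(i) $\mathcal U$ is norm equivalent to $H^\nu(\mathcal Y)$ for some $\nu>3+d/2$.

(ii) $\mathcal P$ has a smooth kernel, and its elements and $\overline P$ are real analytic on $\mathcal S$.

(iii) The states $u^m$ are independent draws from a measure with full support in $\mathcal U$ and finite second moment, and $f^m=\mathscr P(u^m)$.

(iv) The fill distances of $Y_M$ in $\mathcal Y$ and of $Y_M^\partial$ in $\partial\mathcal Y$ tend to zero.

Condition (ii) holds for the Gaussian, polynomial and hybrid kernels of [1]. Condition (iv) involves only the known inputs $f^m$ and $g^m$.

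**Theorem 4.7.** *Let Assumption 2 hold, let $P\in\mathcal A$, and let $Z$ identify the model $(P,0)$. Almost surely, every sequence of minimizers of (2.5) satisfies*

$$\widehat P_M\to P\ \text{ locally uniformly on }\mathcal S,\qquad\frac1M\sum_{m=1}^M\|\widehat u_M^m-u^m\|_{C^2(\overline{\mathcal Y})}\to0 .$$

*In particular, if $(P,0)$ is not linearizable, this holds with one sensor at any point outside $\mathcal E$.*

*Proof.* Let $P'\in\mathcal A$, and let $v,v'\in C^2(\overline{\mathcal Y})$ have equal boundary values. The maximum principle, applied to $v-v'$, gives

$$P'\circ\Phi(v,\cdot)\ge P'\circ\Phi(v',\cdot)\quad\Longrightarrow\quad v\le v'.\tag{4.5}$$

It also shows that $(P',0)$ is a model.

Weak convergence in $\mathcal P$ implies local convergence with all derivatives, and $\mathcal U$ embeds compactly in $C^{2,1/2}$. So the feasible set of (2.5) is weakly sequentially closed. It contains the true equation and states, and minimizers exist. Comparing with this feasible point and using the strong law of large numbers, we have almost surely

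$$\|\widehat P_M-\overline P\|_{\mathcal P}^2+\frac1M\sum_{m=1}^M\big(\|\widehat u_M^m\|_{\mathcal U}^2+\|u^m\|_{\mathcal U}^2\big)\le C\quad\text{for all }M.\tag{4.6}$$

Also almost surely, the empirical frequency of each ball in a countable base of $\mathcal U$ converges to its probability. Fix such a realization, and let $\widetilde P\in\mathcal A$ be any weak subsequential limit of $\widehat P_M$.

Call $u$ *matched* if some $\widetilde u\in C^{2,1/2}$ satisfies $\widetilde{\mathscr P}(\widetilde u)=\mathscr P(u)$ and equals $u$ on $Z\cup\partial\mathcal Y$. We claim that matched functions are dense in $\mathcal U$. A basic ball of probability $\pi>0$ eventually contains at least $\pi M/2$ training states. By (4.6), one of them has $\|\widehat u_M^m\|_{\mathcal U}^2\le2C/\pi$. Along a further subsequence, these pairs $(u^m,\widehat u_M^m)$ converge weakly in $\mathcal U$ and strongly in $C^{2,1/2}$. By (iv) the constraints pass to the limit, so the closed ball contains a matched function.

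Next we show that $\widetilde P(y,t,0,0)=P(y,t,0,0)$ for every $t$. Both sides are independent of $y$. Suppose the left side is larger, and take $\phi\in C_c^\infty(\mathcal Y)$ with $\phi(z_1)=1$. For small $\varepsilon>0$ and a matched $u$ close to the constant $t$,

$$\widetilde{\mathscr P}(u+\varepsilon\phi)>\mathscr P(u)=\widetilde{\mathscr P}(\widetilde u).$$

By (4.5), $u+\varepsilon\phi\le\widetilde u$, which fails at $z_1$. The opposite inequality is excluded in the same way with $-\phi$.

The models $(P,0)$ and $(\widetilde P,0)$ therefore share their reference data, and $\Theta$ fixes small constants. By (4.5), $\widetilde u=\Theta(u)$ for matched $u$ near $0$. By density and continuity, the models are indistinguishable at $Z$. So $\Theta(u)=\psi(\cdot,u)$, and taking $u$ constant gives $\psi(y,t)=t$. Thus $\widetilde P=P$ on an open subset of $\mathcal S$, and everywhere by analyticity. Every subsequential limit is $P$, which proves the first claim.

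For the second claim, fix $\delta>0$. Suppose that, along a subsequence, a fixed positive fraction of the states have error above $\delta$. Using (4.6) as before, we obtain in the limit two solutions of the same Dirichlet problem for $P$ at $C^2$ distance at least $\delta$. This contradicts (4.5). The fraction therefore tends to zero for every $\delta$, and (4.6) with the Cauchy–Schwarz inequality finishes the proof. ∎

## 5. Discussion

An analytic second order elliptic equation needs either one fixed sensor or $d(d+3)/2$ of them, and the linearizable equations are exactly those that need more than one. Under the constraints (2.4), the joint estimator of [1] realizes this identifiability without dense observations of any state.

Several questions remain open. (a) Our results concern noiseless data and global minimizers, and give no rate. The proof uses analytic continuation, so stability may be poor. (b) We do not know whether the dichotomy holds when the true equation is only smooth. (c) The lower bound allows all smooth competitors, and a narrower hypothesis class may need fewer sensors. (d) Parabolic equations, systems and higher order equations would need replacements for Lemmas 4.2 and 4.3.

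## Appendix A. Theoretical details

### A.1. Proof of Lemma 4.2

Put $T=\sum_{|\gamma|=l}c_\gamma y^\gamma$. By Proposition 4.1,

$$w=U|y|^{2-d}+V\log|y|^2+W .$$

If $(d,l)=(2,0)$, then $TV\log|y|^2$ is smooth. Its expansion along rays shows that $TV$ has zero Taylor series. Since $V(0)\ne0$, so does $T$.

Otherwise $n=d-2+2l\ge1$, and differentiation gives

$$Xw=|y|^{-n}\big(U_1T+|y|^2F_1\big)+F_2\log|y|^2+F_3$$

with $F_1,F_2,F_3$ smooth. Here $U_1$ is a nonzero constant multiple of $U$ if $d\ge3$, and of $V$ if $d=2$. In both cases $U_1(0)\ne0$.

Expand along rays and use the smoothness of $Xw$. Each homogeneous Taylor term of $U_1T+|y|^2F_1$ must equal $|y|^n$ times a polynomial. If $n$ is even, the term is a multiple of $|y|^2$. If $n$ is odd, it is zero, because $|y|$ is not a rational function. Hence $U_1T$ is divisible, and so is $T$. The last assertion of the lemma is the divisibility of the degree $l$ term of $T$. ∎

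### A.2. Proof of Lemma 4.3

Suppose that for every unit $\theta$ there is $c\ne0$ for which $T=\sum b_{\alpha\gamma}y^\gamma\partial^\alpha v_{c,\theta}$ is divisible. Since $T$ is analytic, it vanishes on $\mathcal C$ near $0$. With $\varrho=(y-\theta)\cdot(y-\theta)$, differentiation gives

$$\varrho^{d/2+k}\,T=C_2\,b(y-\theta,y)\;c\cdot(y-\theta)+\varrho\,\Pi(y),$$

where $\Pi$ is a polynomial and $C_2=\prod_{j=0}^{k-1}(-d-2j)\neq0$. The right side is a polynomial, so it vanishes on the whole cone $\mathcal C$.

Let $S_\theta\eta=\eta-2(\eta\cdot\theta)\theta$. For $\eta\in\mathcal C$ with $\eta\cdot\theta\ne0$, take $y=\eta/(2\eta\cdot\theta)$. Then $\varrho=0$ and $y-\theta=S_\theta\eta/(2\eta\cdot\theta)$. By homogeneity,

$$b(S_\theta\eta,\eta)\;\big(c\cdot S_\theta\eta\big)=0 .$$

A nonzero real linear form is nonzero on a dense open subset of $\mathcal C$. Hence $b(S_\theta\eta,\eta)=0$ for all $\eta\in\mathcal C$ and all real unit $\theta$. By homogeneity and polynomial continuation in $\theta$,

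$$b\big((\theta\cdot\theta)\eta-2(\eta\cdot\theta)\theta,\ \eta\big)=0\qquad\text{for all }\theta\in\mathbb C^d,\ \eta\in\mathcal C .$$

Choose $\theta=\eta-\zeta$ with $\zeta\in\mathcal C$. The first argument becomes $-2(\zeta\cdot\eta)\zeta$, so

$$(\zeta\cdot\eta)^k\,b(\zeta,\eta)=0\quad\text{on }\mathcal C\times\mathcal C .\tag{A.1}$$

This is a contradiction if $k=0$. It is also a contradiction if $d\ge3$, because $\mathcal C\times\mathcal C$ is then irreducible.

It remains to treat $d=2$ and $k\ge1$. The cone consists of the lines through $\eta=(1,i)$ and $\bar\eta$. By (A.1), $b(\bar\eta,\eta)=b(\eta,\bar\eta)=0$. Since $b$ is real and nonzero on $\mathcal C\times\mathcal C$, we have $b(\eta,\eta)\ne0$. Therefore

$$b(\zeta,\eta)=C_3(\zeta_1-i\zeta_2)^k\quad\text{modulo }\zeta\cdot\zeta,\qquad C_3\ne0 .$$

Identifying $\mathbb R^2$ with $\mathbb C$, we have $v_{c,\theta}=\operatorname{Re}\big(c/(y-\theta)\big)+\text{const}$, which is harmonic. So

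$$\lim_{s\to0}s^{-l}\,T(s\eta)=C_3\,2^{k-1}\,\frac{d^k}{dy^k}\frac{c}{y-\theta}\bigg|_{y=0}\ne0 .$$

This contradicts the vanishing of $T$ on $\mathcal C$. ∎

### A.3. Proof of Proposition 4.4

Put $\rho=1/a^{11}$ and $\widehat L_u=L_u\circ\rho$. In $\widehat L_u^*=\rho L_u^*$ the coefficient of $\partial_1^2$ is $1$. So its variation in a direction $v$,

$$w\mapsto\rho\,\beta(v,w)+(\delta\rho)\,L_u^*w,$$

contains only free derivatives of $w$. It is therefore $\rho$ times the remainder of $\beta(v,\cdot)$ on division by $L_u^*$. Since $\beta^\flat\equiv0$, each of its coefficients is a differential operator applied to $L_uv$. By transposition, the same is true for the variation of $\widehat L_u$.

As $a^{11}>0$, we may use as jet coordinates the point $y$, the free derivatives of $u$, and the derivatives of $f=\mathscr P(u)$. Restrict to a neighborhood of $\Phi(u_0,\overline{\mathcal Y})$ whose fibers are boxes in these coordinates. Since $L_uv$ is the variation of $f$, we have shown:

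$$\text{the coefficients of }\widehat L_u\text{ depend only on }y\text{ and the jet of }f.\tag{A.2}$$

In particular, $\widehat a=\rho a$ is a function of $(y,f)$. Solving $P=f$ for $r_{11}$ shows that the equation is equivalent to

$$\widehat a(y,f):r=K(y,t,p,f)$$

for a smooth $K$. Implicit differentiation gives $\rho=K_f-\widehat a_f:r$ and $\rho\,\partial_pP=-K_p$. The first order coefficient of $\widehat L_u$ is therefore

$$e=2\widehat a\,\nabla\log\rho-K_p,$$

where $\nabla$ is the total derivative. By (A.2), $e$ depends only on $(y,f,\nabla f)$.

We use this three times. Let $\zeta\in\mathbb C^d$ satisfy $\widehat a\zeta\cdot\zeta=0$. Complex variations below stand for their real and imaginary parts.

1. Varying $\nabla^3u(y)$ by $\zeta^{\otimes3}$ fixes $f$ and $\nabla f$, and changes $\nabla\rho$ by $-(\widehat a_f\zeta\cdot\zeta)\zeta$. So the quadratic form $\widehat a_f$ vanishes on the characteristic cone and is a multiple of $\widehat a$. Since $\widehat a^{11}=1$, we get $\widehat a_f=0$ and $\rho=K_f(y,t,p,f)$.
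2. Varying $r$ by $\zeta\otimes\zeta$ fixes $f$. With $\nabla f$ held fixed, it changes $\nabla\rho$ by $(\zeta\cdot\rho_p)\zeta$. The cone spans $\mathbb C^d$, so $\rho_p=0$.
3. The coefficient of $\nabla f$ in $e$ is now $2\widehat a\,\partial_f\log\rho$. It cannot depend on $t$.

It follows that $\rho=\chi_f(y,f)/\varphi_t(y,t)$ for smooth functions $\chi,\varphi$ with $\chi_f,\varphi_t>0$. Define a new operator by

$$\mathscr P_1\big(\varphi(\cdot,u)\big)=\chi\big(\cdot,\mathscr P(u)\big).$$

Its linearization at $\varphi(\cdot,u)$ is $\chi_f\,\widehat L_u\circ\chi_f^{-1}$, whose leading coefficient is $\widehat a(y)$. Hence $P_1=\widehat a(y):r+K_1(y,t,p)$.

The lower order coefficients $\partial_tK_1$ and $\partial_pK_1$ of this linearization are functions of $(y,u,\nabla u)$. By (A.2), they are independent of $u$ and $\nabla u$, which are free coordinates. So $K_1$ is affine in $(t,p)$. Inverting $\chi$ in its second argument gives (2.1). ∎

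### A.4. Proof of Lemma 4.5

Let $u$ be one of the given polynomials, and set $\tau_u=a^{11}/\widetilde a^{11}$. This function is smooth and positive on $\overline{\mathcal Y}$. By continuity $L^*=\tau_u\widetilde L^*$ everywhere, that is, $L=\widetilde L\circ\tau_u$.

For smooth $v$, put $\widetilde v=D\Theta(u)v$. Then $\widetilde L\widetilde v=Lv$, and $\widetilde v=v$ on $Z\cup\partial\mathcal Y$. The function $q=v-\widetilde v/\tau_u$ satisfies

$$Lq=0,\qquad q=(1-1/\tau_u)\,v\ \text{ on }Z\cup\partial\mathcal Y .$$

Fix $z\in Z$. If $v$ vanishes on the boundary, then $q=0$, so $\tau_u(z)=1$. For general $v$, Green's formula with $w=G(z,\cdot)$ and outer normal $\mathbf n$ now gives

$$\int_{\partial\mathcal Y}(1-1/\tau_u)\,v\;(a\nabla w\cdot\mathbf n)=0 .$$

If $\tau_u\ne1$ on an open piece of the boundary, then $w$ has zero Cauchy data there. Its extension by zero solves an elliptic equation with analytic coefficients across that piece. So $w$ vanishes on $\mathcal Y\setminus\{z\}$, contradicting Proposition 4.1. Thus $\tau_u=1$ on $\partial\mathcal Y$, whence $q=0$ and

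$$D\Theta(u)v=\tau_u\,v .$$

By continuity this holds for all $u\in\mathcal O$. Integrating along segments shows that $\Theta(u)(y)=\Theta(u')(y)$ whenever $u(y)=u'(y)$. Hence $\Theta(u)=\psi(\cdot,u)$, where $\psi$ is defined for small constants $s$ by

$$\psi\big(y,u_0(y)+s\big)=\Theta(u_0+s)(y).$$

This function is smooth, by the inverse function theorem in each $C^{j,1/2}$, and $\partial_t\psi=\tau_{u_0+s}>0$. ∎
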